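# BEYOND CROSS-ENTROPY: EXACT RATES AND THE LIMITS OF GAUSSIAN KERNEL METHODS FOR BINARY CLASS PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimates of conditional class probabilities (CCPs) can be scored by many proper losses. Wen, Betken and Hang showed that truncated Gaussian kernel logistic regression (KLR) attains the minimax exponent for the cross-entropy (CE) loss. We determine how far this optimality extends. We consider binary labels, an arbitrary input distribution on $[0,1]^d$, Hölder smoothness $\alpha\le1$, a small value bound with exponent $\beta\ge0$, and proper losses with curvature of order $(u(1-u))^{\kappa-2}$, $0<\kappa\le2$. We find the minimax excess risk up to constants, and the worst-case rate of Gaussian kernel methods with the logistic link up to logarithms. The two exponents differ exactly when $(1-\kappa)(\beta+\kappa-2)>0$, even if an oracle tunes the bandwidth, regularization and truncation. Hence these methods are optimal for every $\beta$ only for losses of CE type ($\kappa=1$) or square type ($\kappa=2$). For the exponential loss they are polynomially suboptimal whenever $\beta>3/2$. For the CE loss, the known lower bound is sharp except at $\beta=1$, where it misses a factor $(\log n)^{d/(2\alpha+d)}$.

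## 1 INTRODUCTION

Many classification procedures first estimate CCPs and then reweight or threshold them. The quality of such an estimate is measured by a proper loss, and proper losses differ most in how they treat probabilities near zero. The square loss barely notices them, the CE loss is sensitive to them, and the exponential loss of boosting is more sensitive still (Buja et al., 2005).

The theory for small CCPs has concentrated on the CE loss. Bos & Schmidt-Hieber (2022) introduced the small value bound and obtained rates for neural networks in a truncated CE risk. Without that bound, Bilodeau et al. (2023) and Zhang et al. (2024) obtained minimax rates up to logarithms. Our starting point is Wen et al. (2025). They proved that truncated Gaussian KLR attains the exponent $(1+\beta\wedge1)\alpha/((1+\beta\wedge1)\alpha+d)$ up to a factor $n^\xi$, and that this exponent is optimal. Their Appendix C remarks that the analysis extends to steeper losses, and names the exponential loss, the large-margin unified machine (LUM) and distance-weighted discrimination (DWD). To our knowledge, the minimax rates for these losses under the small value bound were unknown, and so it was also unknown whether such an extension is optimal.

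Some lower bounds for specific estimators are related to ours. Linear estimators cannot adapt to inhomogeneous smoothness (Donoho & Johnstone, 1998), and kernel ridge regression with a fixed kernel saturates (Li et al., 2023). Neither result applies here, since the estimator is nonlinear, its objective is nonconvex, and its kernel varies. Moreover, Gaussian kernels are nearly optimal for least squares in two quite different regimes: shrinking bandwidth (Eberts & Steinwart, 2013), and fixed bandwidth with exponentially small regularization (Lin & Reimherr, 2025). A lower bound has to exclude both.

In this paper, we show that the upper bound technique of Wen et al. (2025) extends to proper losses with power-type curvature, but its optimality does not. Both the bias and the variance are largest either where the CCP is moderate or where it is tiny. When they are largest in different places, a Gaussian kernel cannot balance both.

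For binary labels and $\alpha\le1$, we prove the following.

*(i)* We determine the minimax excess risk up to constants for all $\kappa\in(0,2]$ and $\beta\ge0$. One nearest neighbor estimator, which uses only $\alpha$, attains all these rates. The rates for LUM and DWD follow.

*(ii)* For the CE loss, we remove the factor $n^\xi$ from the minimax expected risk and strengthen the lower bound at $\beta=1$ by a sharp logarithmic factor.

*(iii)* We find the exact worst-case exponent of Gaussian kernel methods with the logistic link. For each sample size, the lower bound holds on a single distribution, simultaneously for all hyperparameters. It also allows the training loss to differ from the evaluation loss.

*(iv)* We transfer these results to long-tailed learning with class priors bounded away from zero.

## 2 PROPER LOSSES AND CLASSIFICATION SCENARIOS

**Notations.** Let $\mathcal X:=[0,1]^d$, $\sigma(z):=1/(1+e^{-z})$, $v(u):=u(1-u)$ and $\ell:=\log n$. Integrals $\int_a^b$ are oriented. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the meaning of "large $n$", depend only on $d$, the losses, and the parameters of the distribution class.

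**Standard Classification Scenario.** We observe $n$ independent pairs $(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times\{0,1\}$. Write $p_y(x):=P(Y=y|X=x)$ and $\eta:=p_1$. A *proper loss of index $\kappa\in(0,2]$* is a function

$$L(y,q):=\int_y^q(u-y)w(u)\,du,\qquad w\text{ continuous on }(0,1),\quad w(u)\asymp v(u)^{\kappa-2}.$$

These losses include the symmetric beta family of Buja et al. (2005) in this range. The square loss has $w=2$ and $\kappa=2$. The CE loss has $w=1/v$ and $\kappa=1$. The exponential loss $L(y,\sigma(f))=e^{-(2y-1)f/2}$ has $w=v^{-3/2}/2$ and $\kappa=1/2$. The excess risk of $\widehat\eta$ is

$$\mathcal E_P(\widehat\eta):=\int D(\eta(x),\widehat\eta(x))\,dP_X(x),\qquad D(\eta,q):=\int_\eta^q(u-\eta)w(u)\,du.$$

**Complex Classification Scenarios.** As in Wen et al. (2025), the test distribution $Q$ may have the same class-conditional distributions as $P$ but different class priors. Then $Q(Y=1|X=x)=T_\zeta(\eta(x))$, where

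$$T_\zeta(u):=\frac{e^\zeta u}{e^\zeta u+1-u},\qquad \zeta:=\sigma^{-1}(Q(Y=1))-\sigma^{-1}(P(Y=1)).$$

Given an estimate $\widehat\zeta$, one predicts with $T_{\widehat\zeta}\circ\widehat\eta$. In long-tailed learning, $Q(Y=1)=1/2$.

## 3 MINIMAX RATES AND RATES OF GAUSSIAN KERNEL METHODS

Let $H$ be the reproducing kernel Hilbert space of $k_\gamma(x,x'):=\exp(-\|x-x'\|_2^2/\gamma^2)$ on $\mathbb R^d$. For $t\in[0,1/2)$, let $[u]_t$ denote $u$ clipped to $[t,1-t]$. Given a proper *training loss* $L'$ of any index in $(0,2]$ and $\lambda>0$, define

$$\widehat f\in\arg\min_{f\in H}\ \frac1n\sum_{i=1}^nL'\big(Y_i,[\sigma(f(X_i))]_t\big)+\lambda\|f\|_H^2,\qquad \widehat\eta_{\lambda,\gamma,t}:=[\sigma\circ\widehat f\,]_t.\tag{1}$$

When $L'$ is the CE loss, this is the estimator of Wen et al. (2025) for two classes. We also use their assumption.

**Assumption 3.1.** *Fix $\alpha\in(0,1]$, $\beta\ge0$, $c_\alpha\ge1$ and $c_\beta\ge2^\beta$.*

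(i) *[Hölder Smoothness] $|\eta(x)-\eta(x')|\le c_\alpha\|x-x'\|_\infty^\alpha$ for all $x,x'\in\mathcal X$.*

(ii) *[Small Value Bound] $P_X(p_y(X)\le s)\le c_\beta s^\beta$ for all $s\in(0,1]$ and $y\in\{0,1\}$.*

Let $\mathcal P$ be the set of all such $P$, with no further condition on $P_X$. Throughout, the evaluation loss $L$ has index $\kappa$. Define two exponents by

$$\frac1{\theta_*}:=\max\Big\{\frac{1+\beta}{\beta+\kappa}+\frac d{\alpha(\beta+\kappa)},\ 1+\frac d{2\alpha}\Big\},\tag{2}$$

$$\frac1{\theta_G}:=\max\Big\{\frac{1+\beta}{\beta+\kappa},\ 1\Big\}+\max\Big\{\frac d{\alpha(\beta+\kappa)},\ \frac d{2\alpha}\Big\}.\tag{3}$$

The two entries in Eq. (2) coincide at $\beta_*:=1+(1-\kappa)(2\alpha+d)/d$. Put

$$r_n:=\begin{cases}n^{-\theta_*}(\log n)^{d/(2\alpha+d)},&\text{if }\beta=\beta_*>0,\\ n^{-\theta_*},&\text{otherwise.}\end{cases}$$

### 3.1 MINIMAX RATES

Given $x$, order the sample by $\|X_i-x\|_\infty$, breaking ties by index, and let $R_k$ be the $k$-th distance. For a label $y$, let $S_k$ count its occurrences among the first $k$ points. Set

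$$\widehat k:=\max\{k\le n:kR_k^\alpha\le\sqrt{S_k+1}\},\qquad \widetilde p_y(x):=(S_{\widehat k}+1)/\widehat k.\tag{4}$$

The value $k=1$ always qualifies. Give the label $y$ with the smaller $\widetilde p_y(x)$ the probability $\widetilde p_y(x)\wedge\frac12$, taking $y=1$ in a tie, and give the other label the rest. Call the resulting probability of label one $\widehat\eta_{\rm NN}(x)$. It depends on neither $L$ nor $\beta$.

**Theorem 3.2** (Upper Bound). *For large $n$, $\ \sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\widehat\eta_{\rm NN})\lesssim r_n$.*

**Theorem 3.3** (Lower Bound). *There is a $c>0$ such that, for large $n$, every estimator $\widehat\eta$ satisfies*

$$\sup_{P\in\mathcal P}P^n\big(\mathcal E_P(\widehat\eta)\ge c\,r_n\big)\ge c.$$

For the CE loss, $\beta_*=1$ and $\theta_*$ is the exponent of Wen et al. (2025). Their lower bound is therefore sharp for $\beta\ne1$, and too small by the factor $(\log n)^{d/(2\alpha+d)}$ at $\beta=1$. For the exponential loss, the transition moves to $\beta_*=3/2+\alpha/d$.

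The LUM loss with parameters $a,c\in(0,\infty)$ (Liu et al., 2011) charges a score $f$ the amount $V((2y-1)f)$. Here $V(z)=1-z$ for $z<c/(1+c)$, and $V(z)=\frac1{1+c}\big(\frac a{(1+c)z-c+a}\big)^a$ otherwise. DWD (Marron et al., 2007) is the case $a=c=1$.

**Corollary 3.4.** *The minimax expected excess LUM risk over $\mathcal P$ is of order $r_n+n^{-\alpha/(2\alpha+d)}$, where $r_n$ is computed with $\kappa=a/(a+1)$.*

### 3.2 GAUSSIAN KERNEL METHODS

Let $\mu:=2\wedge(\beta+\kappa)$ and $\nu:=1\wedge\frac{\beta+\kappa}{1+\beta}$, so that $1/\theta_G=1/\nu+d/(\alpha\mu)$. Let $N:=2\lceil n^{\theta_G/(\alpha\mu)}\rceil$. Then

$$N^{-\alpha\mu}\asymp(N^d/n)^\nu\asymp n^{-\theta_G}.\tag{5}$$

**Theorem 3.5** (Upper Bound). *Let $L'=L$, $\lambda=1/n$, $\gamma=1/N$ and $t=(N^d/n)^{1/(1+\beta)}$. For large $n$ and every $P\in\mathcal P$, with probability at least $1-1/n$,*

$$\mathcal E_P(\widehat\eta_{\lambda,\gamma,t})\lesssim n^{-\theta_G}(\log n)^{d+2}.$$

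**Theorem 3.6** (Lower Bound). *Let $L'$ be a proper loss of any index in $(0,2]$. For each large $n$ there is a finitely supported $P\in\mathcal P$ such that, with probability at least $1-1/n$,*

$$\inf_{\lambda>0,\ \gamma>0,\ t\in[0,1/2)}\mathcal E_P(\widehat\eta_{\lambda,\gamma,t})\gtrsim n^{-\theta_G}(\log n)^{-3d}.$$

*The infimum also runs over all minimizers in Eq. (1).*

The infimum is taken after the sample is drawn, so the bound covers cross-validation and every other tuning rule. It also covers KLR itself, evaluated in the loss $L$.

Eq. (2) is a maximum of sums, and Eq. (3) is the corresponding sum of maxima. They differ exactly when the two maxima in Eq. (3) are attained only at opposite entries. This gives the following dichotomy.

**Corollary 3.7.** *We have $\theta_G\le\theta_*$, with strict inequality if and only if $(1-\kappa)(\beta+\kappa-2)>0$. In particular, the estimators in Eq. (1) attain the minimax exponent for every $\beta\ge0$ if and only if $\kappa\in\{1,2\}$.*

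For example, take the exponential loss with $\alpha=d=1$ and $\beta=5/2$. Then $\theta_*=2/3$ and $\theta_G=3/5$.

### 3.3 LONG-TAILED LEARNING

Fix $\pi_0\in(0,1/4]$. Let $\widehat\zeta:=-\sigma^{-1}([\overline Y]_{\pi_0})$, where $\overline Y$ is the mean of the labels.

**Corollary 3.8.** *Restrict $\mathcal P$ to $P(Y=1)\in[\pi_0,1-\pi_0]$, and let $Q(Y=1)=1/2$. Theorems 3.2, 3.3, 3.5 and 3.6 remain true with $\mathcal E_Q(T_{\widehat\zeta}\circ\widehat\eta)$ in place of $\mathcal E_P(\widehat\eta)$, and with $1-2/n$ in place of $1-1/n$.*

## 4 ERROR ANALYSIS

This section states the ingredients of the proofs, which are given in Appendix A.

### 4.1 RELATING COMPLEX AND STANDARD SCENARIOS

**Lemma 4.1.** *Let $\eta\in[0,1]$ and $q\in(0,1)$.*

(i) *$v(q)^{\kappa-2}|\eta-q|\,\big(|\eta-q|\wedge v(q)\big)\lesssim D(\eta,q)\lesssim v(q)^{\kappa-2}(\eta-q)^2$.*

(ii) *If $0<\Delta\le v(\eta)$ and $|q-\eta|\ge\Delta$, then $D(\eta,q)\gtrsim v(\eta)^{\kappa-2}\Delta^2$. This also holds for $q\in\{0,1\}$.*

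The next result is a two-sided version, for all indices, of the reduction in Section 4.1 of Wen et al. (2025).

**Proposition 4.2.** *Let the class priors of $P$ and $Q$ lie in $[\pi_0,1-\pi_0]$, and let $|\widehat\zeta|\lesssim1$. Then every $\widehat\eta$ satisfies*

$$\mathcal E_Q(T_{\widehat\zeta}\circ\widehat\eta)+(\widehat\zeta-\zeta)^2\asymp\mathcal E_P(\widehat\eta)+(\widehat\zeta-\zeta)^2.$$

### 4.2 EXCESS RISK WITH A LOCAL RESOLUTION

A heuristic explains the two exponents. At resolution $h$, the region where $\eta\approx s$ contributes a squared bias $s^{\beta+\kappa-2}h^{2\alpha}$ and a variance $s^{\kappa-1}h^{-d}/n$. Choosing $h$ separately for each $s$ leads to Eq. (2), while a common $h$ leads to Eq. (3). For the CE loss the variance does not depend on $s$, so a common $h$ costs nothing in the exponent.

The rule in Eq. (4) chooses its resolution locally. Local choices of the number of neighbors appear in Kpotufe (2011), and smaller variance at small values is exploited by Patschkowski & Rohde (2016) and Singh & Khim (2022). We need a bound that loses no logarithm and also controls underestimation.

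**Proposition 4.3.** *Let Assumption 3.1 (i) hold. Fix $x$ and $y$, and put $p:=p_y(x)$,*

$$k_*:=\max\{k\le n:kR_k^\alpha\le\sqrt{kp+1}\},\qquad \varphi(k):=k^{-\kappa}(kp+1)^{\kappa-1}.$$

*Then $\mathbb E\big[(\widetilde p_y(x)-p)^2\,\widetilde p_y(x)^{\kappa-2}\,\big|\,X_1,\dots,X_n\big]\lesssim\varphi(k_*)$.*

### 4.3 EXCESS RISK OF GAUSSIAN KERNEL METHODS

#### 4.3.1 BOUNDING THE SAMPLE AND APPROXIMATION ERRORS

The next two results follow the plan of Theorem 4.1 and Proposition 4.2 of Wen et al. (2025), including their idea of smoothing a bounded version of the logit.

**Proposition 4.4** (Oracle Inequality). *Let $P\in\mathcal P$, $L'=L$, $\lambda=1/n$, $\gamma\in(0,1]$, $t\in(0,1/4]$ and $B:=\int_t^{1-t}w$. For large $n$ and any $f_0\in H$, with probability at least $1-1/n$,*

$$\mathcal E_P(\widehat\eta_{\lambda,\gamma,t})\lesssim\mathcal E_P(\sigma\circ f_0)+\|f_0\|_H^2/n+t^{\beta+\kappa}+B\gamma^{-d}\ell^{d+1}/n.$$

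**Proposition 4.5.** *For $P\in\mathcal P$ and $\gamma\in(0,1/2]$, there is an $f_0\in H$ with*

$$\|f_0\|_H^2\lesssim\gamma^{-d}\log^2(1/\gamma),\qquad \mathcal E_P(\sigma\circ f_0)\lesssim\gamma^{\alpha\mu}\log(1/\gamma).$$

#### 4.3.2 THE RESOLUTION OF A GAUSSIAN KERNEL IS GLOBAL

Theorem 3.6 rests on a deterministic fact that holds for every bandwidth. If $f$ oscillates at frequency $N$ on one segment, then the penalty barely resists a bump of width $\ell^3/N$ at any point where $f\le0$. Let $e_1$ be the first unit vector.

**Proposition 4.6.** *Let $n$ be large, $h:=\ell^3/N$, and $\gamma,\delta>0$. Let $f\in H$ and $b\in\mathbb R$. Suppose that $f-b$ is alternately $\le-\delta$ and $\ge\delta$ along $N/2$ ordered points of the segment $[0,1/8]e_1$. Then for each $x_0\in\mathcal X$ with $f(x_0)\le0$, there is a $g\in H$ such that*

(i) *$g(x_0)=1$;*

(ii) *$|g(x)|\le2^de^{-\ell^2}$ for all $x\in\mathcal X$ with $\|x-x_0\|_\infty\ge h$;*

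(iii) *$\langle f,g\rangle_H\le\delta^{-1}e^{-\ell^2/4}\|f\|_H^2$.*

An estimator that resolves a fine signal at one level of $\eta$ must therefore follow the label noise at other levels. Our hard distribution puts the signal where bias costs most and the noise where variance costs most.

## 5 CONCLUSION AND FUTURE WORK

For binary CCPs of smoothness at most one, we have found the minimax rate and the Gaussian kernel exponent for every proper loss of index $\kappa\in(0,2]$. The CE index is an isolated point: at every other $\kappa<2$, Gaussian kernel methods with the logistic link are polynomially suboptimal for some $\beta$. Our hard distributions are finitely supported and depend on $n$. We leave open the rates under bounded input densities, adaptation to $\alpha$, and the behavior of other kernels and links, including the LUM link.

# A PROOFS

## A.1 PROOFS RELATED TO SECTION 4

### A.1.1 PROOFS RELATED TO SECTION 4.1

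*Proof of Lemma 4.1.* For the upper bound, assume by symmetry that $\eta<q$. On $[\eta,q]$ we have $(1-u)^{\kappa-2}\le(1-q)^{\kappa-2}$ and $u-\eta\le u(q-\eta)/q$. Hence

$$D(\eta,q)\lesssim(1-q)^{\kappa-2}\,\frac{q-\eta}q\,(q^\kappa-\eta^\kappa)\le2v(q)^{\kappa-2}(q-\eta)^2,$$

where we used $1-z^\kappa\le2(1-z)$ on $[0,1]$.

For the lower bound in (i), integrate only over the $u$ within $(|\eta-q|\wedge v(q))/2$ of $q$. There $|u-\eta|\ge|\eta-q|/2$, and $v(u)\le2v(q)$ because $v$ is 1-Lipschitz. For (ii), integrate only over the $u$ within $\Delta$ of $\eta$, where $v(u)\le2v(\eta)$. $\square$

*Proof of Proposition 4.2.* We have $dQ_X/dP_X\asymp1$, $T_\zeta'\asymp1$ and $v\circ T_\zeta\asymp v$. A change of variables gives $D(T_\zeta\eta,T_\zeta q)\asymp D(\eta,q)$. Since $T_{\widehat\zeta}=T_\zeta\circ T_{\widehat\zeta-\zeta}$ and $T_\varepsilon^{-1}=T_{-\varepsilon}$, it suffices to prove $D(\eta,T_\varepsilon q)\lesssim D(\eta,q)+\varepsilon^2$ for $|\varepsilon|\lesssim1$.

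This is trivial for $q\in\{0,1\}$. Otherwise, the interval between $q$ and $T_\varepsilon q$ has length $\lesssim|\varepsilon|v(q)$, and $v\asymp v(q)$ on it. Thus

$$D(\eta,T_\varepsilon q)-D(\eta,q)\lesssim|\varepsilon|v(q)^{\kappa-1}|\eta-q|+\varepsilon^2.$$

If $|\eta-q|\ge v(q)$, the first term is $\lesssim D(\eta,q)$ by Lemma 4.1 (i). Otherwise it is at most $\varepsilon^2v(q)^\kappa+v(q)^{\kappa-2}(\eta-q)^2\lesssim\varepsilon^2+D(\eta,q)$. $\square$

### A.1.2 PROOFS RELATED TO SECTION 4.2

*Proof of Proposition 4.3.* Condition on the inputs. Put $m_k:=\mathbb ES_k$ and

$$a_k:=\sqrt{S_k+1},\qquad b_k:=\sqrt{kp+1},\qquad c_k:=\sqrt{m_k+1}.$$

Smoothness gives $|c_k^2-b_k^2|\le c_\alpha kR_k^\alpha$. In particular $|c_{k_*}-b_{k_*}|\le c_\alpha$, so $c_{k_*}\asymp b_{k_*}$. Also, $-d\log\varphi/d\log k$ lies between $\kappa$ and $1$, so

$$(k'/k)^{\kappa\wedge1}\le\varphi(k)/\varphi(k')\le(k'/k)^2\qquad\text{for }k\le k'.\tag{6}$$

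*A maximal inequality.* Let $\varepsilon:=(\kappa\wedge1)/8$ and

$$\omega_k:=\Big(\frac{c_k}{c_{k_*}}\vee\frac{c_{k_*}}{c_k}\Big)^\varepsilon,\qquad Z:=1+\max_{k\le n}\frac{|S_k-m_k|}{c_k\omega_k}.$$

For $j\in\mathbb Z$, let $I_j:=\{k:2^j\le c_k/c_{k_*}<2^{j+1}\}$. For fixed $r\ge2$ and nonempty $I_j$, the inequalities of Doob and Rosenthal give $\mathbb E\max_{k\in I_j}|S_k-m_k|^r\lesssim(2^jc_{k_*})^r$. Hence $\mathbb EZ^r\lesssim1+\sum_j2^{-\varepsilon r|j|}\lesssim1$.

*Comparing $a_k$, $b_k$ and $c_k$.* Put $V_k:=Z\omega_k\ge1$, so that $|a_k-c_k|\le V_k$. Call $k$ *good* if $kR_k^\alpha\le a_k\vee b_k$. The index $\widehat k$ is good. So is every $k\le k_*$, because $R_k$ is nondecreasing and $b_k/k$ is decreasing.

Let $k$ be good. If $b_k\ge a_k$, then $|c_k-b_k|\le c_\alpha$. Otherwise $|c_k-b_k|\le c_\alpha a_k/c_k\le c_\alpha(1+V_k)$. As $a_k,b_k,c_k\ge1$, all their differences and ratios are $\lesssim V_k$.

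Let $\rho_k:=(k/k_*)\vee(k_*/k)$. Both $b_k/b_{k_*}$ and its inverse are at most $\rho_k^{1/2}$. Thus $V_k\lesssim Z(V_k\rho_k^{1/2})^\varepsilon$, which gives

$$V_k\lesssim Z^2\rho_k^\varepsilon\qquad\text{for good }k.\tag{7}$$

At $k=\widehat k$, we have $|\widetilde p_y-p|=|a_k^2-b_k^2+1|/k\lesssim V_k^2b_k/k$ and $\widetilde p_y\gtrsim V_k^{-2}b_k^2/k$. Therefore

$$(\widetilde p_y-p)^2\,\widetilde p_y^{\,\kappa-2}\lesssim V_{\widehat k}^8\,\varphi(\widehat k)\lesssim Z^{16}\rho_{\widehat k}^{\kappa\wedge1}\varphi(\widehat k).\tag{8}$$

*Comparing $\widehat k$ with $k_*$.* If $\widehat k\ge k_*$, then Eq. (6) bounds the right side of Eq. (8) by $Z^{16}\varphi(k_*)$. Otherwise $k:=\widehat k+1\le k_*$ is good and fails the condition in Eq. (4), so

$$a_k^2<k^2R_k^{2\alpha}\le(k/k_*)^2b_{k_*}^2\le(k/k_*)b_k^2.$$

By Eq. (7), $\rho_k\le(b_k/a_k)^2\lesssim Z^4\rho_k^{1/4}$. Hence $\rho_{\widehat k}\le2\rho_k\lesssim Z^6$, and by Eq. (6) the right side of Eq. (8) is $\lesssim Z^{34}\varphi(k_*)$. Taking expectations completes the proof. $\square$

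### A.1.3 PROOFS RELATED TO SECTION 4.3

*Proof of Proposition 4.4.* First, $vw\lesssim B$ on $[t,1-t]$. Indeed, $B\ge\int_u^{3u/2}w\gtrsim u^{\kappa-1}$ for $u\in[t,1/2]$, and the case $u>1/2$ is symmetric.

For $f\in H$, write $q:=[\sigma(f(X))]_t$ and $a:=[\eta(X)]_t$, and define

$$\xi_f:=L(Y,q)-L(Y,a)=\int_a^q(u-Y)w(u)\,du.$$

Then $|\xi_f|\le B$ and $|\xi_f-\xi_{f'}|\lesssim B\sup_{\mathcal X}|f-f'|$. Given $X$, the mean of $\xi_f$ is $M:=\int_a^q(u-\eta)w$ and its variance is $v(\eta)(\int_a^qw)^2$. The interval between $a$ and $q$ is either a point or lies between $\eta$ and $\sigma(f)$, with the same orientation. Hence

$$0\le\int_a^q(u-a)w\le M\le B\wedge D(\eta,\sigma(f)).$$

For $z$ between $a$ and $u$, we have $v(\eta)\le v(a)\le v(z)+|u-a|$. Thus $v(\eta)|\int_a^uw|\lesssim B|u-a|$ for $u\in[t,1-t]$, and

$$v(\eta)\Big(\int_a^qw\Big)^2=2\int_a^qv(\eta)\Big(\int_a^uw\Big)w(u)\,du\lesssim BM.$$

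It follows that $\mathbb E\xi_f^2\lesssim B\,\mathbb E\xi_f$.

Comparison with $f=0$ in Eq. (1) gives $\|\widehat f\|_H\le C\sqrt n$. By van der Vaart & van Zanten (2009, Lemma 4.5), for $\epsilon<1/2$ the unit ball of $H$ has a uniform $\epsilon$-net on $\mathcal X$ of log-cardinality $\lesssim\gamma^{-d}\log^{d+1}(1/\epsilon)$. Apply Bernstein's inequality to $f_0$ and to a $1/n$-net of the ball of radius $C\sqrt n$. With probability at least $1-1/n$, every $f$ in that ball, and also $f_0$, satisfies

$$|\mathbb E_n\xi_f-\mathbb E\xi_f|\le\tfrac12\mathbb E\xi_f+C'B\gamma^{-d}\ell^{d+1}/n,$$

where $\mathbb E_n$ is the empirical mean. We also have $\mathbb E_n\xi_{\widehat f}\le\mathbb E_n\xi_{f_0}+\|f_0\|_H^2/n$ and $\mathbb E\xi_{f_0}\le\mathcal E_P(\sigma\circ f_0)$. Together these bound $\mathbb E\xi_{\widehat f}$. Finally,

$$\mathcal E_P(\widehat\eta_{\lambda,\gamma,t})=\mathbb E\xi_{\widehat f}+\mathcal E_P([\eta]_t),$$

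and $\mathcal E_P([\eta]_t)\lesssim t^{\beta+\kappa}$ by Lemma 4.1 (i) and Assumption 3.1 (ii). $\square$

*Proof of Proposition 4.5.* Extend $\eta$ to $\mathbb R^d$ by projecting onto the cube. Put $\tau:=\gamma^\alpha$ and

$$F:=\log\frac{\eta+\tau}{1-\eta+\tau},\qquad G(x):=\Big(\frac2{\pi\gamma^2}\Big)^{d/2}e^{-2\|x\|_2^2/\gamma^2},\qquad f_0:=G*(F\mathbf 1_{[-1,2]^d}).$$

The map $x\mapsto(\pi\gamma^2)^{d/4}G(x-\cdot)$ is a feature map of $k_\gamma$ into $L_2(\mathbb R^d)$. Since $|F|\lesssim\log(1/\gamma)$, the norm bound follows.

For $A,A'\ge\tau$, we have $|\log(A'/A)|\le\frac{|A'-A|}A\big(1+\frac{|A'-A|}\tau\big)$. Hence

$$|F(x+\gamma z)-F(x)|\lesssim\frac{\tau\,(1+\|z\|_2^2)}{v(\eta(x))+\tau}.$$

Integrating against the Gaussian gives $|f_0-F|\lesssim\tau/(v(\eta)+\tau)\le1$ on $\mathcal X$. The cutoff contributes only $O(e^{-1/\gamma^2}\log(1/\gamma))=O(\tau)$.

Since $\sigma(F)=(\eta+\tau)/(1+2\tau)$, we obtain $v(\sigma(f_0))\asymp v(\eta)+\tau$ and $|\sigma(f_0)-\eta|\lesssim\tau$. Lemma 4.1 (i) and a dyadic decomposition give

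$$\mathcal E_P(\sigma\circ f_0)\lesssim\tau^2\sum_{j\ge0:\,2^j\tau\le1}(2^j\tau)^{\beta+\kappa-2}\lesssim\tau^\mu\log(1/\gamma).\qquad\square$$

*Proof of Proposition 4.6.* If $\gamma\le h/\ell$, take $g:=k_\gamma(x_0,\cdot)$. Then (i) and (ii) hold, and $\langle f,g\rangle_H=f(x_0)\le0$.

Now let $\gamma>h/\ell$, and put

$$r:=\lceil\ell^2\rceil,\qquad z:=\Big(\frac{\gamma N}{2e}\Big)^2,\qquad W:=\max_{1\le J\le N/4}\frac{z^J}{J!}.$$

For large $n$, we have $z\ge\ell^4/(4e^2)\ge4r$.

*Oscillation forces a large norm.* Fix $1\le J\le N/4$. The $N/2$ points contain $\lfloor(N/2-1)/J\rfloor\ge N/(8J)$ blocks of $J+1$ successive points that overlap only at endpoints. One block therefore has length at most $J/N$.

Consider the $J$-th divided difference of $f-b$ on this block. All its terms have the same sign, so its modulus is at least $\delta(N/J)^J$. By the mean value theorem for divided differences, at some point we have

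$$|\partial_1^Jf|\ge\delta J!\,(N/J)^J\ge\delta(N/e)^J.$$

The reproducing property gives

$$|\partial_1^Jf|^2\le\|f\|_H^2\,\frac{(2J)!}{J!\,\gamma^{2J}}\le\|f\|_H^2\,4^JJ!\,\gamma^{-2J}.$$

Maximizing over $J$ yields

$$\|f\|_H^2\ge\delta^2W.\tag{9}$$

*A bump of much smaller norm.* Let $\psi(u):=\big(\frac{\sin(eu/h)}{eu/h}\big)^r$. Then $\psi(0)=1$, $|\psi|\le1$, and $|\psi(u)|\le e^{-r}$ for $|u|\ge h$. Moreover, $\psi$ is the characteristic function of a random variable bounded by $\Omega:=er/h$, so $|\psi^{(k)}|\le\Omega^k$.

Let $\psi_R$ be its Taylor polynomial at zero of degree $R:=\lceil e^2\Omega\rceil$. On $[-1,1]$, we have $|\psi-\psi_R|\le\Omega^{R+1}/(R+1)!\le e^{-R}\le e^{-r}$. Hence

$$g(x):=k_\gamma(x_0,x)\prod_{i=1}^d\psi_R(x_i-x_{0,i})$$

satisfies (i) and (ii).

The functions $(2^k/(\gamma^{2k}k!))^{1/2}u^ke^{-u^2/\gamma^2}$, $k\ge0$, form an orthonormal basis of the one-dimensional space, and their tensor products form one of $H$ (Steinwart et al., 2006). By translation invariance and the multinomial theorem,

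$$\|g\|_H^2\le\Big(\sum_{k\le R}\frac{(\gamma^2\Omega^2/2)^k}{k!}\Big)^d\le\sum_{k\le dR}\frac{(d\gamma^2\Omega^2/2)^k}{k!}.$$

Since $\Omega\asymp N/\ell$, for large $n$ we have $d\gamma^2\Omega^2\le z$ and $2r\le dR\le N/4$. These conditions do not depend on $\gamma$. A term with $k\ge r$ is then at most $2^{-k}W$. A term with $k<r$ is at most

$$\frac{z^k}{k!}\le\Big(\frac{2r}z\Big)^r\frac{z^{k+r}}{(k+r)!}\le2^{-r}W.$$

Thus $\|g\|_H^2\le(r+2)2^{-r}W\le e^{-\ell^2/2}W$. Eq. (9) and the Cauchy–Schwarz inequality give (iii). $\square$

## A.2 PROOFS RELATED TO SECTION 3

### A.2.1 PROOFS RELATED TO SECTION 3.1

Put $s_0:=n^{-\alpha/((1+\beta)\alpha+d)}$ and $\chi:=(\beta-\beta_*)d/(2\alpha+d)$. For $s\in[s_0,1]$ and $\Lambda\ge1$, let $h(s):=(s^{1-\beta}/(n\Lambda))^{1/(2\alpha+d)}$. Direct calculation gives $h(s)^\alpha\le s$ and

$$s^{\beta+\kappa-2}h(s)^{2\alpha}=\frac{s^{\kappa-1}h(s)^{-d}}{n\Lambda}=s^\chi(n\Lambda)^{-\frac{2\alpha}{2\alpha+d}}.\tag{10}$$

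Moreover, $s_0^{\beta+\kappa}=s_0^\chi n^{-2\alpha/(2\alpha+d)}$, so $n^{-\theta_*}=(s_0^\chi\vee1)\,n^{-2\alpha/(2\alpha+d)}$.

*Proof of Theorem 3.2.* We first claim that

$$D(\eta,\widehat\eta_{\rm NN})\lesssim\sum_y(\widetilde p_y-p_y)^2\,\widetilde p_y^{\,\kappa-2}.$$

If the smaller $\widetilde p_y$ is at most $1/2$, this is Lemma 4.1 (i). Otherwise $\widehat\eta_{\rm NN}=1/2$, and we use the label with $p_y\le1/2<\widetilde p_y\le2$.

By Proposition 4.3, it remains to bound $\mathbb E\varphi(k_*)$ for a fixed label at an independent test point $X$. With $p=p_y(X)$, distinguishing $k_*p\le1$ from $k_*p>1$ and using the monotonicity of $\varphi$ gives

$$\varphi(k_*)\lesssim k_*^{-\kappa}\mathbf 1\{k_*\le1/s_0\}+s_0^\kappa\mathbf 1\{p\le s_0\}+\frac{p^{\kappa-1}}{k_*}\mathbf 1\{p>s_0\}.\tag{11}$$

For $h\le1$, partition $\mathcal X$ into cubes of side $1/\lceil1/h\rceil$. Let $n_h$ be the number of sample points in the cube containing $X$. Since $\mathbb E(1+\mathrm{Bin}(n,\pi))^{-1}\le1/(n\pi)$, every Borel set $A$ satisfies

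$$\mathbb E\frac{\mathbf 1_A(X)}{n_h+1}\le\frac{\#\{\text{cubes meeting }A\}}n.\tag{12}$$

*The first two terms.* If $k_*<k$, then $n_h<k$ for $h=k^{-1/\alpha}$. So Eq. (12) gives $\mathbb P(k_*<k)\lesssim k^{1+d/\alpha}/n$. Summing over dyadic $k\le1/s_0$, the first term in Eq. (11) has mean $\lesssim s_0^{\beta+\kappa}+\ell/n\lesssim r_n$. The second has mean $\lesssim s_0^{\beta+\kappa}$ by Assumption 3.1 (ii).

*The third term.* For $j\ge0$ with $s_j:=2^js_0<1$, let $A_j:=\{s_j<p_y\le2s_j\}$ and $h_j:=(2c_\alpha)^{-1/\alpha}h(s_j)$. The cubes at scale $h_j$ that meet $A_j$ lie in $\{s_j/2<p_y\le3s_j\}$. Let $V_j$ be the Lebesgue measure of the latter set. Then $\sum_jV_j\le3$, and there are $\lesssim V_jh_j^{-d}$ such cubes. Put $U_j:=P_X(A_j)/s_j^\beta\lesssim1$.

Every $k\le n_h\wedge ph^{-2\alpha}$ satisfies $k\le k_*$, so $1/k_*\le2/(n_h+1)+2h^{2\alpha}/p$. By Eqs. (10) and (12), the third term has mean

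$$\lesssim n^{-\frac{2\alpha}{2\alpha+d}}\Lambda^{\frac d{2\alpha+d}}\sum_js_j^\chi\,(V_j+U_j/\Lambda).$$

There are three cases, and each gives $O(r_n)$.

- If $\chi\ne0$, take $\Lambda=1$ and sum the geometric series.
- If $\chi=0$ and $\beta=0$, take $\Lambda=1$ and use $\sum_jU_j\le1$.
- If $\chi=0$ and $\beta>0$, take $\Lambda=\ell$ and use that there are $O(\ell)$ indices $j$. $\square$

*Proof of Theorem 3.3.* We use Assouad's method on one or more levels.

*Choice of the levels.* If $\beta=\beta_*>0$, let $\Lambda:=\lfloor\frac12\log_2(1/s_0)\rfloor$ and use the levels $2^js_0\le\sqrt{s_0}$, $0\le j<\Lambda$. Otherwise let $\Lambda=1$ and use a single level, namely $s_0$ if $\chi<0$ and $1/4$ if $\chi\ge0$.

*Construction of the distributions.* To the $j$-th level $s$, assign the slab $\{j/(2\Lambda)\le x_1\le j/(2\Lambda)+1/(4\Lambda)\}$. Place in it a grid of spacing $h(s)$, which has $\asymp h(s)^{-d}/\Lambda$ points. Spread mass $c_0s^\beta$ evenly over this grid, where $c_0>0$ is a small constant.

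At a grid point $x_i$ of level $s$ and mass $\pi_i$, set

$$\eta(x_i):=s+\epsilon_i\Delta_i,\qquad \Delta_i:=h(s)^\alpha/2\le s/2,\qquad \epsilon_i\in\{-1,1\}.$$

Put the remaining mass at $e_1$, with $\eta(e_1)=1/2$. For small $c_0$, this mass is at least $1/2$.

*Verification of Assumption 3.1.* The Hölder condition holds with constant one on the support. Within a slab, values differ by at most $h(s)^\alpha$. Between slabs, they differ by at most $2\sqrt{s_0}\le1/(4\Lambda)$ for large $n$. The point $e_1$ is at distance at least $1/2$ from the slabs. McShane's extension, clipped to $[0,1]$, defines $\eta$ on $\mathcal X$.

For $u<1/2$, we have $P_X(1-\eta\le u)=0$ and

$$P_X(\eta\le u)\le c_0\sum_{\text{levels }s\le2u}s^\beta\le u^\beta$$

for small $c_0$, because the sum is geometric or has at most one term. For $u\ge1/2$, we have $c_\beta u^\beta\ge1$.

*Reduction to testing.* Flipping $\epsilon_i$ changes the law of the sample by a Kullback–Leibler divergence $\lesssim n\pi_i\Delta_i^2/s\asymp1$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Let $\widehat\epsilon_i$ be the sign of $\widehat\eta(x_i)-s$, with ties broken arbitrarily. Under uniformly random signs, $\mathbb P(\widehat\epsilon_i\ne\epsilon_i)\ge c_1$ for a constant $c_1>0$.

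Put $a_i:=\pi_i\Delta_i^2s^{\kappa-2}$. By Lemma 4.1 (ii) with $\Delta=\Delta_i/2$,

$$\mathcal E_P(\widehat\eta)\gtrsim\sum_ia_i\mathbf 1\{\widehat\epsilon_i\ne\epsilon_i\}.$$

This sum is at most $\sum_ia_i$, and for some choice of signs its mean is at least $c_1\sum_ia_i$. It is then at least $\frac{c_1}2\sum_ia_i$ with probability at least $c_1/2$. By Eq. (10),

$$\sum_ia_i\asymp(n\Lambda)^{-\frac{2\alpha}{2\alpha+d}}\sum_{\text{levels }s}s^\chi\asymp r_n.\qquad\square$$

*Proof of Corollary 3.4.* Let $c':=c/(1+c)$ and $C(f):=\eta V(f)+(1-\eta)V(-f)$. For $|f|\le c'$, we have $C'(f)=1-2\eta$, and we set $q(f):=1/2$. Parametrize $f\ge c'$ by

$$f(q)=\frac{a\,(q/(1-q))^{1/(a+1)}-a+c}{1+c},\qquad q\in[1/2,1),$$

and parametrize $f\le-c'$ symmetrically. For $q\ge1/2$, we have $V'(f(q))=-(1-q)/q$. Hence $dC=(q-\eta)w(q)\,dq$ with $w(q):=f'(q)/q$. Extended symmetrically, $w$ has index $a/(a+1)$.

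Integrating from the optimal score, the conditional excess risk of $f$ equals

$$D(\eta,q(f))+|2\eta-1|\,\big|\overline f-c'\operatorname{sign}(2\eta-1)\big|,$$

where $\overline f$ is $f$ clipped to $[-c',c']$.

For the upper bound, choose a score with $q(f)=\widehat\eta_{\rm NN}$ and $|f|\ge c'$. The second term is then at most $4|\widehat\eta_{\rm NN}-\eta|$. Apply Theorem 3.2 with the indices $a/(a+1)$ and $2$.

For the lower bound, Theorem 3.3 handles the first term. For the second, take the construction above with the single level $1/4$ and raise its grid values to $1/2\pm\Delta_i$. Assumption 3.1 still holds for small $c_0$. A score of the wrong sign at $x_i$ costs at least $2c'\pi_i\Delta_i$. The same testing argument gives the bound $\sum_i\pi_i\Delta_i\asymp n^{-\alpha/(2\alpha+d)}$. $\square$

### A.2.2 PROOFS RELATED TO SECTION 3.2

*Proof of Theorem 3.5.* We have $B\lesssim\ell\,t^{(\kappa-1)\wedge0}$. With the stated $t$, this gives $BN^d/n\lesssim\ell\,(N^d/n)^\nu$. Also $t^{\beta+\kappa}\le(N^d/n)^\nu$. Now combine Propositions 4.4 and 4.5 with Eq. (5). $\square$

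*Proof of Theorem 3.6.* Let $h:=\ell^3/N$, $\delta:=N^{-\alpha}/16$, $c_0:=4^{-\beta}/6$, and

$$s_A:=\begin{cases}1/16,&\beta+\kappa\ge2,\\N^{-\alpha},&\beta+\kappa<2,\end{cases}\qquad s_B:=\begin{cases}1/16,&\kappa\ge1,\\(N^d/n)^{1/(1+\beta)},&\kappa<1.\end{cases}$$

*Construction of the distribution.* The support of $P_X$ has four parts, with equal masses within each part.

- The *signal points* are $z_i:=\frac i{8N}e_1$, $1\le i\le N$. They have total mass $c_0s_A^\beta$, and $\eta(z_i)=s_A+(-1)^i\delta$.
- The *noise points* $x_1,\dots,x_K$ form a grid of spacing $h$ in $[\frac14,\frac38]\times[0,1]^{d-1}$, so $K\asymp N^d\ell^{-3d}$. They have total mass $c_0s_B^\beta$, and $\eta=s_B$ on them.
- The *guard point* $e_1/2$ has mass $c_0s_B^\beta$ and $\eta=s_B/4$.
- The point $e_1$ has the remaining mass, which is at least $1/2$, and $\eta=1/2$.

*Verification of Assumption 3.1.* We have $2\delta\le(8N)^{-\alpha}$. The first three parts are at least $1/8$ apart and carry values in $[0,1/8]$. They are at distance at least $1/2$ from $e_1$. So $\eta$ is Hölder with constant one on the support, and we extend it as before. For $u<1/2$, we have $P_X(\eta\le u)\le3c_0(4u)^\beta\le u^\beta$ and $P_X(1-\eta\le u)=0$. Hence $P\in\mathcal P$.

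*An event that does not involve the hyperparameters.* Let $m:=nc_0s_B^\beta/K$ and $\Delta:=\sqrt{s_B/m}$. Both $m$ and $K$ grow polynomially in $n$, and $ms_B\gtrsim\ell^{3d}$. In particular $\Delta=o(s_B)$.

Let $n_j$ be the number of observations at $x_j$. By Chernoff's bound, all $n_j$ lie in $[m/2,2m]$ with probability $1-o(1/n)$. Call $x_j$ *high* if

$$\sum_{i:X_i=x_j}(Y_i-s_B-\Delta)\ge1.$$

Condition on inputs with all $n_j\in[m/2,2m]$. The events that the $x_j$ are high are then independent. For large $n$, each occurs whenever a $\mathrm{Bin}(n_j,s_B)$ variable exceeds its mean by two standard deviations. By the Berry–Esseen theorem, each has probability at least $1/50$. Hoeffding's inequality shows that, with overall probability at least $1-1/n$, at least $K/100$ noise points are high.

We work on this event. Fix any $\lambda,\gamma,t$ and any minimizer $\widehat f$, and write $\widehat\eta:=\widehat\eta_{\lambda,\gamma,t}$. By Eq. (5),

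$$s_A^{\beta+\kappa-2}\delta^2\asymp n^{-\theta_G},\qquad s_B^{\beta+\kappa}\ge s_B^{\beta+\kappa-2}\Delta^2\asymp\frac{s_B^{\kappa-1}K}n\asymp n^{-\theta_G}\ell^{-3d}.\tag{13}$$

*Case 1: $t\ge s_B/2$.* The error at the guard point is at least $s_B/4$. Lemma 4.1 (ii) gives $\mathcal E_P(\widehat\eta)\gtrsim s_B^{\beta+\kappa}$.

*Case 2: $|\widehat\eta-\eta|>\delta/2$ at $N/8$ or more signal points.* Lemma 4.1 (ii) gives $\mathcal E_P(\widehat\eta)\gtrsim s_A^{\beta+\kappa-2}\delta^2$.

*Case 3: neither holds.* At least $N/4$ of the pairs $(z_{2i-1},z_{2i})$ satisfy

$$\widehat\eta(z_{2i-1})\le s_A-\delta/2,\qquad \widehat\eta(z_{2i})\ge s_A+\delta/2.$$

This forces $t\le s_A-\delta/2$, so the same inequalities hold for $\sigma\circ\widehat f$. Since $\sigma$ is $\frac14$-Lipschitz, $\widehat f$ satisfies the hypothesis of Proposition 4.6 with $b=\sigma^{-1}(s_A)$.

We claim that $|\widehat\eta(x_j)-s_B|>\Delta$ at every high point. Suppose this fails at a high point $x_j$, and put $q:=\widehat\eta(x_j)$. Then $t<q<1/2$, so the clipping is inactive at $x_j$ and $\widehat f(x_j)<0$. Take $g$ from Proposition 4.6 with $x_0=x_j$. We bound the right derivative at $\varepsilon=0$ of the objective in Eq. (1) along $\widehat f+\varepsilon g$.

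Let $\widetilde w$ and $\widetilde\kappa$ be the weight and index of $L'$. Comparison with $f=0$ shows that both the empirical risk of $\widehat f$ and $\lambda\|\widehat f\|_H^2$ are $O(1)$. The derivative has three parts.

*(a) The observations at $x_j$.* Since $x_j$ is high and $q\le s_B+\Delta$, they contribute

$$\frac{v(q)\widetilde w(q)}n\sum_{i:X_i=x_j}(q-Y_i)\le-\frac{v(q)\widetilde w(q)}n\le-\frac c{n^2}.$$

The last step uses $v(q)\widetilde w(q)\gtrsim v(q)\gtrsim s_B\ge1/n$.

*(b) The other observations.* We have $|\partial_fL'(y,\sigma(f))|\lesssim1+L'(y,\sigma(f))$. Indeed, for $y=1$ and $u=\sigma(f)$, the left side is $\asymp u^{\widetilde\kappa-1}(1-u)^{\widetilde\kappa}$. This is bounded for $u\ge1/4$, and for $u<1/4$ it is $\lesssim\int_u^{2u}(1-z)\widetilde w(z)\,dz\le L'(1,u)$. The case $y=0$ is symmetric.

The one-sided derivatives of the clipped loss obey the same bound in terms of the clipped loss. All other support points are at distance at least $h$ from $x_j$. By Proposition 4.6 (ii) and the bound on the empirical risk, they contribute $O(e^{-\ell^2})$.

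*(c) The penalty.* By Proposition 4.6 (iii), it contributes

$$2\lambda\langle\widehat f,g\rangle_H\le2\delta^{-1}e^{-\ell^2/4}\,\lambda\|\widehat f\|_H^2\lesssim ne^{-\ell^2/4}.$$

None of these constants depends on $\lambda$, $\gamma$ or $t$. For large $n$ the derivative is therefore negative, which contradicts the minimality of $\widehat f$. This proves the claim. Applying Lemma 4.1 (ii) at the high points gives $\mathcal E_P(\widehat\eta)\gtrsim s_B^{\beta+\kappa-2}\Delta^2$.

In all three cases, Eq. (13) gives $\mathcal E_P(\widehat\eta)\gtrsim n^{-\theta_G}\ell^{-3d}$. $\square$

### A.2.3 PROOFS RELATED TO SECTION 3.3

*Proof of Corollary 3.8.* The distributions built for Theorems 3.3 and 3.6 have $\eta\le1/2$ on their support and mass at least $1/2$ where $\eta=1/2$. Hence $P(Y=1)\in[1/4,1/2]$, and they lie in the restricted class.

We have $|\widehat\zeta-\zeta|\lesssim|\overline Y-P(Y=1)|$. So $\mathbb E(\widehat\zeta-\zeta)^2\lesssim1/n$, and by Hoeffding's inequality $(\widehat\zeta-\zeta)^2\lesssim\ell/n$ with probability at least $1-1/n$. Since $\theta_G\le\theta_*<1$, these terms are negligible in all four bounds. Proposition 4.2 gives the result. $\square$
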